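\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{An elementary analysis of the cost of hyper-parameter selection,
using a single grid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Feng and Simon showed that when a regression procedure is Lipschitz in its $J$
hyper-parameters, tuning them on a validation set costs about as much as
estimating $J$ ordinary parameters. Their main result is a sharp oracle
inequality, proved by peeling and a chaining bound for empirical processes. We
prove the same inequality with one grid, one union bound and a completed square.
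The idea is to compare the unsquared errors of the selected model and the oracle.
Their difference has a single Gaussian tail, and squaring produces both remainder
terms and both tail terms of the theorem. The same grid also gives the companion
inequality for $K$-fold cross-validation, without generic chaining and with one
hypothesis removed. The proofs are self-contained and all constants are explicit.
\end{quotation}

\section{Introduction}

Consider the regression model $y=g^*(x)+\epsilon$ with centered noise
$\epsilon$. A model-estimation procedure turns training data $T$ and a
hyper-parameter $\lambda$ from a cube $\Lambda\subset\mathbb{R}^J$ into an
estimate $\hat g(\lambda|T)$ of $g^*$. Split-sample validation picks the value
$\hat\lambda$ with the smallest squared error on $n_V$ held-out observations. An
oracle inequality compares this choice with the best one in $\Lambda$.

For procedures that are Lipschitz in $\lambda$, \citet{feng} proved that, with
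high probability and up to logarithmic factors,
\begin{equation}\label{eq:intro}
\text{selected risk}\;\le\;\text{oracle risk}
+O\left(\frac{J}{n_V}+\sqrt{\frac{J}{n_V}\times\text{oracle risk}}\right).
\end{equation}
Their proof splits the excess risk into dyadic shells and each shell into two
cases. Each case is bounded by a chaining inequality
\citep[Corollary 8.3]{geer}, whose entropy integral must then be evaluated. They
also treat cross-validation, by extending the generic chaining analysis of
\citet{lecue}.

The aim of this paper is to obtain both results by elementary means. We derive
\eqref{eq:intro} as the square of
\begin{equation}\label{eq:intro_root}
\sqrt{\text{selected risk}}\;\le\;\sqrt{\text{oracle risk}}
+O\left(\sqrt{J/n_V}\right).
\end{equation}
To prove \eqref{eq:intro_root}, it is enough to bound the component of the noise
along the \emph{directions} from the oracle to the models on a grid. This bound
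does not depend on how far those models are from the oracle, so there is nothing
to peel. The logarithm in the theorem pays for a grid so fine that
Cauchy--Schwarz handles the rounding error for every $J$, so there is nothing to
chain.

The ingredients have precedents. \citet{blanchard} analyze hold-out over a finite
family by a tail bound and a union bound, for bounded losses and with leading
constant above one. Passing to a single net is a standard device; see, for
example, \citet{cucker}. The idea of seeking a sharp oracle inequality in the
unsquared norm when the model is not convex appears in the work of \citet{bellec}
on unimodal regression. For cross-validation we use the reduction to a shifted
empirical process found in \citet{vaart} and \citet{lecue}. We bound that process
by letting a negative quadratic term absorb an exponential moment, as in
\citet{liang}. More recently, \citet{shen} studied continuous tuning under a
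Lipschitz condition. Their tuning term, for bounded losses, is of order
$\sqrt{J/n_V}$ up to logarithms and does not give \eqref{eq:intro}. Our
contribution is to show that the elementary tools recover the theorems of Feng and
Simon in full, with unbounded noise and no restriction on $J$. We know of no
earlier proof of this kind.

Section~\ref{sec:oracle} states the two inequalities, and
Section~\ref{sec:discussion} compares the arguments. Complete proofs are in the
Supplementary Materials. None of them uses a result from the papers above.

\section{Oracle Inequalities}\label{sec:oracle}

Throughout, $\Lambda=[\lambda_{\min},\lambda_{\max}]^J$, the full dataset has $n$
observations, and selected hyper-parameters are taken to be measurable. Both
theorems rest on the following condition.

\begin{assump}\label{as:lip}
For every training set $T$ there is a function $C_\Lambda(\cdot|T)\ge0$ on a set
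$\mathcal{X}^{(L)}$ of covariate values such that
\[
|\hat g(\lambda|T)(x)-\hat g(\lambda'|T)(x)|
\le C_\Lambda(x|T)\,\|\lambda-\lambda'\|_2
\qquad\text{for all }x\in\mathcal{X}^{(L)},\ \lambda,\lambda'\in\Lambda .
\]
\end{assump}

\subsection{A Single Training/Validation Split}

Split the data into a training set $T$ and a validation set $V$ of size
$n_V\le n$. We regard $T$ and the validation covariates $X_V$ as fixed. Write
$\langle f,h\rangle_V=n_V^{-1}\sum_{i\in V}f_ih_i$, with norm $\|\cdot\|_V$, and
let $\hat\lambda$ minimize $\|y-\hat g(\lambda|T)\|_V^2$ over $\Lambda$. The main
result is Theorem~1 of \citet{feng}.

\begin{theorem}\label{thm:split}
Suppose Assumption~\ref{as:lip} holds over $X_V$. Suppose the validation errors
$\epsilon_i$ are independent, have mean zero, and satisfy
$B^2(\E e^{\epsilon_i^2/B^2}-1)\le b^2$. Put
$\Delta_\Lambda=\lambda_{\max}-\lambda_{\min}$ and
\[
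\tilde R=\min_{\lambda\in\Lambda}\|g^*-\hat g(\lambda|T)\|_V^2,
\qquad
H=J\log\bigl(\|C_\Lambda(\cdot|T)\|_V\,\Delta_\Lambda\,n+1\bigr).
\]
There is a constant $c>0$, depending only on $b$ and $B$, such that whenever
\begin{equation}\label{eq:delta}
\delta^2\ge c\left(\frac{H}{n_V}\vee\sqrt{\frac{H}{n_V}\tilde R}\right),
\end{equation}
we have
\begin{equation}\label{eq:split}
\Pr\left(\|g^*-\hat g(\hat\lambda|T)\|_V^2-\tilde R\ge\delta^2
\,\middle|\,T,X_V\right)
\le c\exp\left(-\frac{n_V\delta^4}{c^2\tilde R}\right)
+c\exp\left(-\frac{n_V\delta^2}{c^2}\right).
\end{equation}
\end{theorem}

If $\tilde R=0$, the first term on the right is read as zero. The proof gives
$c=144\max\{1,16(b^2+B^2)\}$. We obtain Theorem~\ref{thm:split} by squaring
Theorem~\ref{thm:root} in Supplementary Materials~\ref{app:split}, which is the
precise form of \eqref{eq:intro_root}.

\subsection{Cross-Validation}

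Now let the observations be independent and identically distributed. Divide them
into $K$ folds $D_1,\dots,D_K$ of size $n_V$, and let $D_{-k}$ be the
$n_T=n-n_V$ observations outside fold $k$. The averaged version of
cross-validation is
\[
\hat\lambda\in\operatorname*{arg\,min}_{\lambda\in\Lambda}
\frac1K\sum_{k=1}^K\|y-\hat g(\lambda|D_{-k})\|_{D_k}^2,
\qquad
\bar g=\frac1K\sum_{k=1}^K\hat g(\hat\lambda|D_{-k}).
\]
Error is now measured in the population norm $\|\cdot\|_{L_2}$, which calls for a
tail condition on the fitted models. For $p=1,2$, let
$\|Z\|_{\psi_p}=\inf\{u>0:\E e^{|Z/u|^p}\le2\}$.

\begin{assump}\label{as:tail}
There is a constant $K_0$ such that, for every training set $T$ and every
$\lambda\in\Lambda$,
\[
\bigl\|(y-\hat g(\lambda|T))^2-(y-g^*)^2\bigr\|_{\psi_1}\le K_0 .
\]
\end{assump}

\begin{theorem}\label{thm:cv}
Let $n_V\ge2$ and $\Delta_\Lambda=(\lambda_{\max}-\lambda_{\min})\vee1$. Suppose
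$\epsilon$ has mean zero, is independent of $X$, and has
$\|\epsilon\|_{\psi_2}=b<\infty$. Suppose Assumption~\ref{as:lip} holds over the
whole covariate space and Assumption~\ref{as:tail} holds. Let $T$ be a random
training set of size $n_T$, and let $\sigma_0>0$ and $\tilde h(n_T)<\infty$
satisfy
\[
\tilde h(n_T)\ge1+\sum_{k=1}^\infty
k\Pr\left(\|C_\Lambda(\cdot|T)\|_{\psi_2}\ge2^k\sigma_0\right).
\]
There is a constant $c_{K_0,b}>0$, depending only on $K_0$ and $b$, such that for
all $a>0$,
\begin{equation}\label{eq:cv}
\begin{split}
\E\|\bar g-g^*\|_{L_2}^2
&\le(1+a)\inf_{\lambda\in\Lambda}\E\|\hat g(\lambda|T)-g^*\|_{L_2}^2\\
&\quad+600\,\frac{1+a}{a}\,\frac{J\log n_V}{n_V}\,K_0
\bigl[\log(\Delta_\Lambda c_{K_0,b}\,n\sigma_0+1)+1\bigr]\tilde h(n_T).
\end{split}
\end{equation}
\end{theorem}

This implies Theorem~2 of \citet{feng}, in which the factor $(1+a)/a$ is squared
and a margin condition with constants $K_1$ and $\kappa$ is also assumed.

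The condition $n_V\ge2$ is not written there, but it is necessary, since the
remainder vanishes at $n_V=1$. For example, take $g^*=0$,
$\hat g(\lambda|T)\equiv\lambda\in[0,1]$, random signs as noise, and $n=K=2$. The
oracle risk is then $0$, while $\bar g$ has risk $1/4$.

\section{Discussion}\label{sec:discussion}

The only probabilistic tools in our proof of Theorem~\ref{thm:split} are the
inequalities of Markov and Jensen and a finite union bound. They replace the
chaining inequality, the entropy integral and the dyadic decomposition. In
Theorem~\ref{thm:cv}, one exponential moment replaces the $\gamma_1$ and
$\gamma_2$ functionals, the concentration lemmas of \citet{lecue}, and the
computation of a convex conjugate.

The grid also repairs a step in the original argument. The arXiv version of
\citet{feng} bounds the Euclidean $u$-covering number of a cube of side $\Delta$
by $((4\Delta+2u)/u)^J$. At $u=\Delta=1$, this would cover the unit cube by $6^J$
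unit balls, whose total volume tends to zero as $J\to\infty$. A factor $\sqrt J$
is missing. Lemma~\ref{lem:grid} carries this factor in the rounding error, where
it does no harm, so the logarithms in the theorems stand as originally stated.

Our argument uses the fact that a Lipschitz family has logarithmic entropy. We do
not reprove the general entropy theorems that Feng and Simon use as intermediate
steps, and chaining remains useful for much larger families. Verifying
Assumption~\ref{as:lip} for a given penalized regression is a separate question,
which we do not revisit.

\appendix
\section{Supplementary Materials}

We write $m=n_V$ and $\Delta=\Delta_\Lambda$. The only relation between sample
sizes that we use is $m\le n$.

\subsection{A single training/validation split}\label{app:split}

The first lemma collects textbook facts about sub-Gaussian variables. We include
the proof for completeness.

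\begin{lemma}\label{lem:noise}
Let $\epsilon_1,\dots,\epsilon_m$ be independent and centered, with
$\E e^{\epsilon_i^2/\tau^2}\le2$. Then $\E e^{t\epsilon_i}\le e^{2\tau^2t^2}$ for
all real $t$. Moreover, for any fixed $h$ and $w>0$,
\[
\Pr\bigl(\langle\epsilon,h\rangle_V>w\|h\|_V\bigr)\le e^{-mw^2/(8\tau^2)},
\qquad
\Pr\bigl(\|\epsilon\|_V>w\sqrt m\bigr)\le2e^{-mw^2/\tau^2}.
\]
\end{lemma}

\begin{proof}
By scaling, take $\tau=1$. The inequalities $e^z\le1+z+\frac12z^2e^{|z|}$,
$\epsilon_i^2\le e^{\epsilon_i^2/2}$ and $|t\epsilon_i|\le(t^2+\epsilon_i^2)/2$
give $\E e^{t\epsilon_i}\le1+t^2e^{t^2/2}\le e^{2t^2}$. If $\|h\|_V=1$,
independence gives $\E e^{t\langle\epsilon,h\rangle_V}\le e^{2t^2/m}$, and the
first tail bound is Markov's inequality with $t=mw/4$. The second is Markov's
inequality applied to $e^{\|\epsilon\|_V^2}\le m^{-1}\sum_ie^{\epsilon_i^2}$.
\end{proof}

The second lemma provides the grid.

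\begin{lemma}\label{lem:grid}
Let $L\ge0$, $s=L\Delta n$ and $H=J\log(1+s)$. There is a set
$\Lambda_0\subseteq\Lambda$ of at most $e^H$ points such that every point of
$\Lambda$ is within Euclidean distance $\eta$ of $\Lambda_0$, where
$L\eta\le(H\wedge\sqrt H)/m$.
\end{lemma}

\begin{proof}
Cut each side of $\Lambda$ into $\lfloor1+s\rfloor\ge(1+s)/2$ equal parts, and
take the centers of the resulting cubes. Then $\eta=\Delta\sqrt J/(1+s)$ works,
and $nL\eta=\sqrt J\,s/(1+s)$. This is at most $H\wedge\sqrt H$ because
$s/(1+s)\le1\wedge\log(1+s)$.
\end{proof}

We can now prove the unsquared oracle inequality.

\begin{theorem}\label{thm:root}
In the setting of Theorem~\ref{thm:split}, let $\tau^2=b^2+B^2$,
$r=\tilde R^{1/2}$ and $\hat r=\|g^*-\hat g(\hat\lambda|T)\|_V$. For every $w>0$
with $mw^2\ge H$,
\[
\Pr(\hat r>r+4w\mid T,X_V)\le3\exp\left(H-\frac{mw^2}{8\tau^2}\right).
\]
\end{theorem}

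\begin{proof}
Write $g_\lambda=\hat g(\lambda|T)$. Let $\tilde g$ be one of these models at
distance $r$ from $g^*$; it exists by compactness. Take the grid $\Lambda_0$ of
Lemma~\ref{lem:grid} with $L=\|C_\Lambda(\cdot|T)\|_V$. Neither $\tilde g$ nor
$\Lambda_0$ depends on the validation noise.

By Jensen's inequality,
$\E e^{\epsilon_i^2/\tau^2}\le(1+b^2/B^2)^{B^2/\tau^2}\le1+b^2/\tau^2\le2$. So
Lemma~\ref{lem:noise} and a union bound show that
\begin{equation}\label{eq:good}
\|\epsilon\|_V\le w\sqrt m
\qquad\text{and}\qquad
\langle\epsilon,g_\lambda-\tilde g\rangle_V\le w\|g_\lambda-\tilde g\|_V
\quad\text{for all }\lambda\in\Lambda_0,
\end{equation}
except with probability at most
$(2+e^H)e^{-mw^2/(8\tau^2)}\le3e^{H-mw^2/(8\tau^2)}$.

Suppose \eqref{eq:good} holds, and let $\lambda$ be a grid point nearest to
$\hat\lambda$. Then
$\|g_{\hat\lambda}-g_\lambda\|_V\le\sqrt H/m\le w/\sqrt m$, and hence
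$\|g_\lambda-\tilde g\|_V\le w+\hat r+r$. Expanding
$\|y-g_{\hat\lambda}\|_V^2\le\|y-\tilde g\|_V^2$, then using \eqref{eq:good} and
Cauchy--Schwarz, we get
\[
\hat r^2-r^2
\le2\langle\epsilon,g_\lambda-\tilde g\rangle_V
+2\langle\epsilon,g_{\hat\lambda}-g_\lambda\rangle_V
\le2w(w+\hat r+r)+2w^2 .
\]
Thus $(\hat r-w)^2\le(r+w)^2+4w^2\le(r+3w)^2$, which gives $\hat r\le r+4w$.
\end{proof}

\subsubsection{Proof for Theorem~\ref{thm:split}}

\begin{proof}
Let $c=144(1\vee16\tau^2)$. The case $\delta=0$ is trivial, so take $\delta>0$.
With $\delta^2/0=\infty$, set
\[
w=\frac1{12}\left(\delta\wedge\frac{\delta^2}{r}\right),
\qquad
u=\frac mc\left(\delta^2\wedge\frac{\delta^4}{\tilde R}\right)
=\frac{mw^2}{1\vee16\tau^2}.
\]
Condition \eqref{eq:delta} gives $H\le u\le mw^2$. By Theorem~\ref{thm:root}, we
have $\hat r\le r+4w$ except with probability at most $3e^{H-2u}\le3e^{-u}$, which
is at most the right side of \eqref{eq:split}. When $\hat r\le r+4w$,
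\[
\hat r^2-\tilde R\le8rw+16w^2\le\tfrac23\delta^2+\tfrac19\delta^2<\delta^2 .
\qedhere
\]
\end{proof}

\subsection{Cross-validation}\label{app:cv}

We work under the hypotheses of Theorem~\ref{thm:cv}. If $K_0=0$, every fitted
model equals $g^*$ almost everywhere, so assume $K_0>0$.

Fix a training set $T$. Let $P$ denote expectation over a new observation, and
$P_V$ the average over $m$ observations independent of $T$. Define
\[
f_\lambda=\hat g(\lambda|T)-g^*,
\qquad
Q_\lambda=(y-\hat g(\lambda|T))^2-(y-g^*)^2=f_\lambda^2-2\epsilon f_\lambda .
\]
Take $s$, $H$, $\Lambda_0$ and $\eta$ from Lemma~\ref{lem:grid} with
$L=\|C_\Lambda(\cdot|T)\|_{L_2}/\sqrt{K_0}$. This $L$ is finite for almost every
$T$, since $\|\cdot\|_{L_2}\le\|\cdot\|_{\psi_2}$ and $\tilde h(n_T)<\infty$.

The conditional mean of $Q_\lambda$ given $X$ is $f_\lambda^2$. So
Assumption~\ref{as:tail} and Jensen's inequality give
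$Pe^{f_\lambda^2/K_0}\le2$. Put $\phi_\lambda=f_\lambda^2\wedge(K_0\log m)$.
Applying $z_+\le e^{z-1}$ at $z=f_\lambda^2/K_0$ and at
$z=f_\lambda^2/K_0-\log m$ yields
\begin{equation}\label{eq:trunc}
Pf_\lambda^2\le K_0,
\qquad
Pf_\lambda^2\le P\phi_\lambda+K_0/m .
\end{equation}

\begin{lemma}\label{lem:shift}
Let $0<a\le1$, $v=b^2+K_0\log m$, and
$S=\sup_{\lambda\in\Lambda}\{Pf_\lambda^2-(1+a)P_VQ_\lambda\}$. Then
\[
\E(S\mid T)\le\frac{K_0}{m}+\frac{150\,vH}{am}.
\]
\end{lemma}

\begin{proof}
All expectations here are conditional on $T$. Let $t=a/(128v)$ and
\[
W_\lambda=(1+a/2)f_\lambda^2-2(1+a)\epsilon f_\lambda .
\]
The moment bound in Lemma~\ref{lem:noise}, with $\tau=b$, gives
\[
\E(e^{-tW_\lambda}\mid X)
\le e^{-(1+a/2-32b^2t)tf_\lambda^2}
\le e^{-(1+a/4)t\phi_\lambda}
\le\frac1{1+(1+a/4)t\phi_\lambda}
\le1-t\phi_\lambda .
\]
The last step holds because $0\le t\phi_\lambda\le a/128\le a/(4+a)$. Therefore
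$Pe^{-tW_\lambda}\le e^{-tP\phi_\lambda}$, and by independence
$\E e^{mt(P\phi_\lambda-P_VW_\lambda)}\le1$. Summing over the grid and using
Jensen's inequality,
\begin{equation}\label{eq:max}
\E\max_{\lambda\in\Lambda_0}(P\phi_\lambda-P_VW_\lambda)
\le\frac{H}{mt}=\frac{128\,vH}{am}.
\end{equation}

Now let $\lambda\in\Lambda$, and let $\lambda'$ be a nearest grid point. Then
$|f_\lambda-f_{\lambda'}|\le d$ pointwise, where $d=\eta\,C_\Lambda(\cdot|T)$
satisfies $\|d\|_{L_2}\le\sqrt{K_0}(H\wedge\sqrt H)/m$. By \eqref{eq:trunc},
\[
Pf_\lambda^2\le P\phi_{\lambda'}+K_0/m+2\sqrt{K_0}\,\|d\|_{L_2}.
\]
Since $f_\lambda^2\ge f_{\lambda'}^2-2|f_{\lambda'}|d$ and
$4|f_{\lambda'}|d\le af_{\lambda'}^2/2+8d^2/a$, we also have
\[
(1+a)Q_\lambda\ge W_{\lambda'}-8d^2/a-4|\epsilon|d .
\]
The error terms in these two displays do not depend on $\lambda$. So $\E S$ is at
most the sum of the bound \eqref{eq:max}, the term $K_0/m$, and
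\[
(2\sqrt{K_0}+4b)\|d\|_{L_2}+\frac8a\|d\|_{L_2}^2
\le\frac{(12K_0+2b^2)H}{am}\le\frac{18\,vH}{am}.
\]
Here we used $4b\sqrt{K_0}\le2b^2+2K_0$ and $m\ge2$.
\end{proof}

\subsubsection{Proof for Theorem~\ref{thm:cv}}

\begin{proof}
Let $M=e^{b^2/K_0}$ and $H^+=J\log(1+e^Ms)\ge H$. We claim that for $0<a\le1$ and
each fixed $\lambda\in\Lambda$,
\begin{equation}\label{eq:claim}
\E\|\bar g-g^*\|_{L_2}^2
\le(1+a)\,\E Pf_\lambda^2+\frac{300K_0\log m}{am}\,(1+\E H^+).
\end{equation}
Let a subscript $k$ mark quantities formed with $T=D_{-k}$ and $V=D_k$. Using in
turn convexity, the definition of $S_k$, and the definition of $\hat\lambda$,
\begin{equation}\label{eq:reduce}
\begin{split}
\|\bar g-g^*\|_{L_2}^2\le\frac1K\sum_kPf_{k,\hat\lambda}^2
&\le\frac1K\sum_k\bigl[(1+a)P_{D_k}Q_{k,\hat\lambda}+S_k\bigr]\\
&\le\frac1K\sum_k\bigl[(1+a)P_{D_k}Q_{k,\lambda}+S_k\bigr].
\end{split}
\end{equation}
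If $m\ge M$, then $v\le2K_0\log m$. Taking expectations and applying
Lemma~\ref{lem:shift} gives \eqref{eq:claim}.

If $m<M$, a deterministic bound suffices. For any $\lambda'\in\Lambda$,
Assumption~\ref{as:lip} and \eqref{eq:trunc} give
\[
Pf_{\lambda'}^2-Pf_\lambda^2
\le K_0\left(1\wedge\frac{2\sqrt J\,s}{n}\right)
\le\frac{2K_0J}{m}(M\wedge s)
\le\frac{2K_0H^+}{m},
\]
because $z=M\wedge s$ satisfies $e^z\le1+ze^z\le1+e^Ms$. Use this with
$\lambda'=\hat\lambda$ in each fold, after the first inequality of
\eqref{eq:reduce}. Taking expectations again gives \eqref{eq:claim}.

It remains to bound $\E H^+$. Put $c_{K_0,b}=e^M/\sqrt{K_0}$,
$Z=\|C_\Lambda(\cdot|T)\|_{\psi_2}$ and $A=\log(\Delta c_{K_0,b}\,n\sigma_0+1)$.
Since $e^Ms\le\Delta c_{K_0,b}\,nZ$,
\[
H^+/J\le A+\log(1\vee Z/\sigma_0)
\le A+1+\sum_{k=1}^\infty\mathbf{1}\{Z\ge2^k\sigma_0\}.
\]
Hence $1+\E H^+\le1+J(A+\tilde h(n_T))\le2J(A+1)\tilde h(n_T)$. Substituting in
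\eqref{eq:claim} and taking the infimum over $\lambda$ proves \eqref{eq:cv} for
$a\le1$. For $a>1$, use \eqref{eq:claim} with $a=1$, and note that $2\le1+a$ and
$1\le(1+a)/a$.
\end{proof}

\end{document}
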